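# A square-root law for quantum memory in gradient estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known gradient estimators that need few qubits pay, in the worst case, a factor $N$ for a circuit with $N$ parameters. Coherent algorithms pay $\sqrt N$ but keep about $N$ qubits. We determine the worst-case cost between these extremes, up to logarithms, for algorithms with $S\le N$ qubits in total, unlimited classical memory, mid-circuit measurements, and controlled and inverse calls. If the trainable circuit is known, its gradient observables commute, and its input is prepared by a black-box unitary, accuracy $\varepsilon$ per component costs $\tilde\Theta(\min\{N/(\varepsilon\sqrt S),1/\varepsilon^2\})$ calls. If the whole circuit is a black box, it costs $\tilde\Theta(N/(\varepsilon\sqrt S))$ calls. Both laws hold for all $\varepsilon$ below a constant. The upper bounds need $S$ to exceed twice the circuit width by a logarithmic amount, and the hard circuits have logarithmic width. The first law is also the complexity of multivariate mean estimation with bounded quantum memory. It has a counterpart for training on a strongly convex ball, which is tight at high accuracy.

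## 1 Introduction

The price of a gradient decides how large a parameterised quantum circuit (PQC) can be trained. Coyle et al. [1] place the parameter-shift rule [2], SPSA and random coordinate descent in one family of *forward gradients*, built from $V$ directional derivatives and no ancillas. They find a break-even on convex losses: lowering $V$ makes each step cheaper but leaves the total cost unchanged.

The general methods that escape the factor $N$ need much more hardware. They either process several copies of the state jointly [3], or query exponentially many directions in superposition using about $N$ control qubits [4–7]. This leaves a basic question. Does the break-even reflect a weakness of one family of estimators, or does it bind every algorithm that fits on a small device?

We show that it binds every such algorithm in two standard access models, and that $S$ qubits buy a factor $\sqrt S$. Below, $S\le N$ counts all qubits, and the accuracies $\varepsilon$ and $\eta$ are below a universal constant. Lower bounds are worst-case. Matching upper bounds, for circuits of width $n$, assume that $S-2n$ is at least a constant times $\log(N/\varepsilon)$, or $\log(N/\eta)$ for training.

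1. **Known circuits and mean estimation.** With a known trainable circuit and a black-box input preparation, gradient estimation needs $\Omega(\min\{N/(\varepsilon\sqrt S),1/\varepsilon^2\})$ preparations (Theorem 1). This is tight up to logarithms when the gradient observables commute. In particular, the space–query trade-off of Huggins et al. [6] for many expectation values is optimal up to logarithms when $\varepsilon\le\sqrt S/N$.

2. **Training.** In the same model, minimising a well-conditioned convex loss over a ball to within $\eta\le S/N$ takes $\tilde\Theta(N^{3/2}/\sqrt{\eta S})$ preparations (Theorem 2). The lower bound covers optimisers that never form a gradient.

3. **Black-box circuits.** If the circuit can only be run as a whole, the cost is $\tilde\Theta(N/(\varepsilon\sqrt S))$ runs, including at constant accuracy (Theorem 3). Inverses, arbitrary input states and superpositions of parameter vectors are all allowed.

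## 2 Bounded-memory gradient framework

A PQC on $n$ qubits and its loss are
$$\mathcal U(\theta)=W_Ne^{-i\theta_NP_N/2}\cdots W_1e^{-i\theta_1P_1/2}W_0,\qquad f(\theta)=\langle\psi|\mathcal U(\theta)^\dagger\mathcal O\,\mathcal U(\theta)|\psi\rangle .$$
The $W_j$ are fixed unitaries, $P_j=P_j^\dagger$, $P_j^2=1$ and $\|\mathcal O\|\le1$. Each derivative $\partial_jf$ is the expectation in $|\psi\rangle$ of a *gradient observable* of norm at most one.

An *$S$-qubit algorithm* alternates calls to a black box with arbitrary finite-outcome quantum instruments on $S$ qubits. It remembers every outcome and may choose each operation from this record. Only calls are counted. We consider two kinds of call.

- **Known circuit.** $\mathcal U$ and $\mathcal O$ are known and can be used freely, gate by gate. A call applies $U$ or $U^\dagger$, possibly controlled, where $U$ is an unknown unitary with $U|0\rangle=|\psi\rangle$. This is the model of [6–8].
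- **Black-box circuit.** $\mathcal O$ is known and $|\psi\rangle=|0\rangle$, but $\mathcal U$ is unknown. A call applies $\sum_z|z\rangle\langle z|\otimes\mathcal U(\theta_z)^{s_z}$, for any chosen vectors $\theta_z$ and exponents $s_z\in\{0,\pm1\}$.

Write $S_*=\min\{S,N\}$. The letters $c$ and $C$ denote positive universal constants, which may change between lines. Logarithms are natural.

The upper bound makes forward gradients coherent. It queries a grid of directions in a $V$-dimensional subspace in superposition, and obtains $V$ derivatives for about $\sqrt V$ times the price of one. The algorithm is that of [5], applied in blocks as in [6, App. F], and is not new. Appendix E records its qubit count.

**Proposition 1 (Coherent forward gradients).** *Let $N\ge2$, $\varepsilon\le1/2$ and $S\ge2n+C\log(N/\varepsilon)$. In either model, an $S$-qubit algorithm estimates all components of $\nabla f(\theta)$ to within $\varepsilon$, with probability at least $2/3$, using $O\big(N\log^{5/2}(N/\varepsilon)/(\varepsilon\sqrt{S_*})\big)$ calls.*

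Table 1: Worst-case cost of a gradient to accuracy $\varepsilon$ per component.

| Method or bound | Qubits | Calls |
|---|---|---|
| Parameter shift [2] | $n$ | $\tilde O(N/\varepsilon^2)$ |
| Amplitude estimation per component [11] | $n+\tilde O(1)$ | $\tilde O(N/\varepsilon)$ |
| Fourier gradient estimation [5–7] | $n+\tilde O(N)$ | $\tilde O(\sqrt N/\varepsilon)$ |
| The same, in blocks [6] | $S$ | $\tilde O(N/(\varepsilon\sqrt{S_*}))$ |
| Lower bound for $\varepsilon<1/(3\sqrt N)$ [6, 8] | any | $\Omega(\sqrt N/\varepsilon)$ |
| Known circuit (this work) | $S$ | $\Omega(\min\{N/(\varepsilon\sqrt{S_*}),1/\varepsilon^2\})$ |
| Black-box circuit (this work) | $S$ | $\tilde\Omega(N/(\varepsilon\sqrt{S_*}))$ |

The closest lower bounds [5, 6, 8, 9] do not depend on memory. Later algorithms reduce the qubit count [7, 10], but keep a register that grows linearly with $N$. Memory lower bounds are known for learning from copies of a state [12, 13], for nonadaptive unitary tomography [14], and for problems with classical inputs [15–17]. The difficulty here is that an algorithm may reuse a state through inverse calls while adapting to a classical record of unlimited size.

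## 3 Known circuits: estimation and training

Our lower bounds need only root-mean-square accuracy, so they also apply when every component must be accurate.

**Theorem 1 (Square-root law).** *Let $N\ge C$ and $\varepsilon\le c$. There is a known circuit of $N$ commuting Pauli rotations on $O(\log(N/\varepsilon))$ qubits, with a single-qubit Pauli observable and commuting gradient observables at $\theta=0$, for which the following holds. Suppose that, for every $U$, an $S$-qubit algorithm returns $\hat g$ with $\|\hat g-\nabla f(0)\|_2\le\varepsilon\sqrt N$ with probability at least $2/3$. Then it makes*
$$T\ge c\min\Big\{\frac{N}{\varepsilon\sqrt{S_*}},\ \frac1{\varepsilon^2}\Big\}$$
*calls.*

Proposition 1 matches the first term. For commuting observables, joint measurement of $O(\varepsilon^{-2}\log N)$ copies matches the second. Hence coherent access improves on sampling by more than logarithms only when $S_*\gg(N\varepsilon)^2$.

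In the hard instance, the gradient is the mean of a known $\{\pm1\}^N$-valued function of a computational-basis measurement of $|\psi\rangle$. The same law therefore governs mean estimation for random vectors in $[-1,1]^N$, given a sampling unitary that may leave garbage. The proof also shows that learning a $d$-outcome distribution from such a unitary to entrywise error $\delta\le d^{-3/2}$ needs $\Omega(\sqrt{d/\min\{S,d\}}/\delta)$ calls. At this accuracy, the $\tilde O(1/\delta)$ cost of multidimensional amplitude estimation [8] requires $\tilde\Omega(d)$ qubits.

*Proof sketch.* We hide a string $x$ in the outcome probabilities and put random phases in the garbage. Following [15, 18], we cut the computation into epochs and replace the incoming quantum memory by a maximally mixed state, at a cost $2^S$ in probability. Three further steps deal with the classical record and the inverse calls.

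First, a coupling makes the phases independent of the record at the start of each epoch. Second, we perturb $x$ by a *complex* multiple of a random direction, and show that $q$ calls increase the mean squared norm by at most $\exp O(1+\varepsilon^2q^2+N\varepsilon^2q)$. Third, the Poisson–Jensen formula turns this growth bound into a bound on information, whatever the algorithm has already learned.

For $\varepsilon\le\sqrt S/N$, an epoch of $\sqrt S/\varepsilon$ calls then contributes $O(S)$ of the $\Omega(N)$ bits required. The full proof is in Appendices A and B.

The bound passes from estimation to optimisation. Let $\mathcal B=\{\theta:\|\theta\|_2\le1/4\}$, and call $f$ *well-conditioned* if $I/4\preceq\nabla^2f\preceq I$ on $\mathcal B$.

**Theorem 2 (Training).** *Let $N\ge C$ and $\eta\le c$. There is a known $N$-parameter circuit on $O(\log(N/\eta))$ qubits, and a family of preparation unitaries with well-conditioned losses, for which the following holds. Any $S$-qubit algorithm that finds $\hat\theta\in\mathcal B$ with $f(\hat\theta)\le\min_{\mathcal B}f+\eta$, with probability at least $2/3$ on each member, makes*
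$$T\ge c\min\Big\{\frac{N^{3/2}}{\sqrt{\eta S_*}},\ \frac N\eta\Big\}$$
*calls. Conversely, $\tilde O(N^{3/2}/\sqrt{\eta S_*})$ calls suffice for every well-conditioned loss if $S\ge2n+C\log(N/\eta)$.*

The proof is in Appendix C.

## 4 Black-box circuits at every accuracy

The term $1/\varepsilon^2$ in Theorem 1 reflects knowledge of the circuit, which tells the algorithm what to measure. Shift rules, forward gradients and the algorithm of [5] use no such knowledge. For methods of this kind, the dependence on $N$ persists at constant accuracy.

**Theorem 3 (Black-box circuits).** *Let $N\ge C$ and $\varepsilon\le c$. There is a family of $N$-parameter black-box circuits on $O(\log N)$ qubits for which the following holds. Any $S$-qubit algorithm that returns $\hat g$ with $\|\hat g-\nabla f(0)\|_2\le\varepsilon\sqrt N$, with probability at least $2/3$ on each member, makes*
$$T\ge\frac{cN}{\varepsilon\sqrt{S_*\log(N/\varepsilon)}}$$
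*calls.*

The hard circuits move a single excitation between modes, like the networks trained in [1], with the mode label stored in binary. Gate $j$ couples a central mode to mode $j$. A large simultaneous shift drains the central mode before much signal can accumulate, and this limits every input state and every superposition of shifts. The proof is in Appendix D.

## 5 Discussion

Amplitude estimation evaluates a loss with $O(1/\varepsilon)$ calls. Against this baseline, a gradient has worst-case overhead $N/\sqrt{S_*}$, up to logarithms. This holds for black-box circuits at every small $\varepsilon$, and for known circuits when $\varepsilon\le\sqrt{S_*}/N$. In these regimes, a polylogarithmic number of qubits leaves the overhead essentially linear, and a $K$-fold saving needs about $K^2$ qubits.

The bounds count the system register in $S$, and they do not exclude savings on structured circuits such as those reported in [1]. We leave open the cost for known circuits with noncommuting gradient observables when $\varepsilon\gg\sqrt S/N$, and the cost when the input is a classical table queried in superposition.

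## Appendix A: From complex growth to information

Let $d$ be even and $\tau>0$. Greedy packing and Hoeffding's inequality give at least $e^{d/16}$ strings $s\in\{\pm1\}^{d/2}$ at pairwise Hamming distance at least $d/8$. Let $\mathcal X\subset\{\pm\tau\}^d$ consist of the strings $\tau(s,-s)$. They are balanced, and any two differ in at least $d/4$ places.

Throughout, $X$ is uniform on $\mathcal X$, $\xi$ is uniform on $\{\pm1\}^d$, $\kappa\xi$ is an entrywise product, and $r=400\tau$.

**Lemma 1 (Information).** *Let $d\ge600$ and $A\ge1$, and let $Z=(Z_1,\dots,Z_m)$ have finite range. Suppose that for each $e$, each history $h=(z_1,\dots,z_{e-1})$ and each value $z$, there is an entire Hilbert-space-valued function $F_{h,z}$ on $\mathbb C^d$ such that*
$$\Pr[Z_e=z\mid X=x,h]\le e^A\|F_{h,z}(x)\|^2,\tag{1}$$
$$\mathbb E_\xi\sum_z\|F_{h,z}(x+\kappa\xi)\|^2\le e^A\tag{2}$$
*for all $x\in\mathcal X$ and all $\kappa\in\mathbb C^d$ with $\|\kappa\|_\infty\le r$. If $X$ can be recovered from $Z$ with probability at least $1/2$, then $mA\ge d/2500$.*

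*Proof.* We first show that every subharmonic $u$ on $\mathbb C$ with $u(0)=0$ satisfies
$$-\int_1^2u(\lambda)\,d\lambda\le16M,\qquad M=\text{mean of }u^+\text{ over }|w|=4.\tag{3}$$
The Poisson–Jensen formula [21] gives $u(\lambda)=P[u](\lambda)-\int G(\lambda,a)\,d\mu(a)$ in the disc of radius 4. Here $P[u]$ is the Poisson integral of the boundary values, $\mu\ge0$, and
$$G(\lambda,a)=\log\frac{|16-\bar a\lambda|}{4|\lambda-a|}.$$
Setting $\lambda=0$ shows that $\int G(0,a)\,d\mu$ and the boundary mean of $u^-$ are both at most $M$. The Poisson kernel is at most 3 for $|\lambda|\le2$, so $P[u]\ge-3M$ there.

For $|a|\ge3$, Harnack's inequality gives $G(\lambda,a)\le5G(0,a)$ on $[1,2]$. For $|a|<3$,
$$\int_1^2G(\lambda,a)\,d\lambda\le\int_1^2\log\frac6{|\lambda-a|}\,d\lambda\le1+\log12\le13\log\tfrac43\le13\,G(0,a).$$
This proves (3).

Now draw $\zeta$ uniformly from $[-100\tau,100\tau]^d$ and $\lambda$ uniformly from $[1,2]$, independently of each other and of $(X,Z)$. Put $Y=X+\lambda\zeta$. Given $\lambda$, each coordinate passes through a channel equivalent to an erasure channel with survival probability at most $1/100$. Hence $I(X;Y,\lambda)\le d/100$. Fano's inequality gives $I(X;Z)\ge d/32-\log2$, so
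$$I(X;Z\mid Y,\lambda)\ge d/50 .$$

For an upper bound, define
$$\Sigma_h(y)=\sum_z\|F_{h,z}(y)\|^2,\qquad Q_h(z\mid y)=\|F_{h,z}(y)\|^2/\Sigma_h(y),$$
with $Q_h$ arbitrary where $\Sigma_h=0$. The product of these kernels is a law for $Z$ that depends only on $Y$. Since $Z$ is independent of $(Y,\lambda)$ given $X$,
$$I(X;Z\mid Y,\lambda)\le\sum_e\mathbb E\log\frac{\Pr[Z_e\mid X,h]}{Q_h(Z_e\mid Y)}\le\sum_e\mathbb E\big[A+\log\Sigma_h(Y)-u_e(\lambda)\big].$$
Here $h=Z_{<e}$, and
$$u_e(w)=\log\frac{\|F_{h,Z_e}(X+w\zeta)\|^2}{\|F_{h,Z_e}(X)\|^2}$$
is subharmonic with $u_e(0)=0$. Its denominator is almost surely positive by (1).

Condition on $X$, $h$ and the magnitudes $|\zeta_i|$. The signs of $\zeta$ remain uniform, so (2) and Jensen's inequality give $\mathbb E\log\Sigma_h(Y)\le A$. For $|w|=4$, (1) and (2) give $\mathbb Ee^{u_e(w)}\le e^{2A}$, and therefore $\mathbb Eu_e^+(w)\le\log(1+e^{2A})\le3A$. By (3), each epoch contributes at most $50A$. Thus $50mA\ge d/50$. ∎

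**Epochs.** By refining the instruments, we may assume that each outcome has a single Kraus operator. Cut the $T$ calls into $m=\lceil T/q\rceil$ epochs of at most $q$ calls, and let $Z_e$ list the outcomes in epoch $e$. Let $K_{h,z}$ be the product of Kraus operators and calls along the outcome list $z$, after history $h$. Writing the outcomes into a register gives
$$\sum_z|z\rangle\otimes K_{h,z}=V_qO_q\cdots V_1O_1V_0.\tag{4}$$
The $V_t$ are isometries independent of the instance. Each $O_t$ is a call controlled on that register, or the identity. Every $S$-qubit state satisfies $\rho\preceq1$, so
$$\operatorname{tr}(K_{h,z}\rho K_{h,z}^\dagger)\le2^S\,\|2^{-S/2}K_{h,z}\|_{\rm HS}^2.\tag{5}$$

To verify (2), we treat the random variables as an auxiliary quantum register, as in [19]. We then conjugate by an exponential weight, in the manner of [23], and let the weight decrease with time.

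**Lemma 2 (Damping).** *Let $E\succeq0$ be a bounded operator on an auxiliary register, and let the isometries $V_t$ act trivially on that register. Suppose there are contractions $O_t^0$ such that, for all $\beta\in[3,4]$ and all $v$,*
$$\|(e^{\beta E}O_te^{-\beta E}-O_t^0)v\|\le a\|v\|+b\,\|(E+1)^{1/2}e^{E/2q}v\|.$$
*Then every unit vector $v_0$ with $Ev_0=0$ satisfies*
$$\|e^{3E}V_qO_q\cdots O_1V_0v_0\|\le(1+1/q+a+2b^2q)^q.$$

*Proof.* Let $\|u\|=1$, $v=e^{-E/q}u$ and $y=(1-\|v\|^2)^{1/2}$. Since $se^{-s}\le(1-e^{-2s})/2$ for $s\ge0$,
$$\|(E+1)^{1/2}e^{E/2q}v\|^2=\langle u|(E+1)e^{-E/q}|u\rangle\le1+qy^2/2.$$
Therefore
$$\|e^{\beta E}O_te^{-(\beta+1/q)E}u\|\le1-y^2/2+a+b+by\sqrt{q/2}\le1+a+b+b^2q/4.$$
Use $b\le1/q+b^2q$, and apply this $q$ times as the weight falls from $e^{4E}$ to $e^{3E}$. ∎

## Appendix B: Proof of Theorem 1

### B.1 The hard preparations

Let $d$ and $L$ be powers of two, with $d\ge C$, and let $\tau\le1/800$, so that $r\le1/2$. The data register has a flag qubit and indices $0\le i<d$ and $0\le l<L$. Write $|\bot\rangle$ for the all-zero state and $|i,l\rangle$ for the basis states with flag one.

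For phases $\omega\in(\mathbb R/2\pi\mathbb Z)^{dL}$ and $y\in\mathbb C^d$, put
$$|w_i\rangle=\frac1{\sqrt L}\sum_le^{\mathrm i\omega_{il}}|i,l\rangle,\qquad a_i(y)=\frac{e^{y_i}}{\sqrt{d\cosh2\tau}},$$
$$U(y,\omega)=1-\Big(|\bot\rangle-\sum_ia_i(y)|w_i\rangle\Big)\Big(\langle\bot|-\sum_ia_i(y)\langle w_i|\Big).$$
The coefficients in the second factor are not conjugated, so $U$ is entire in $y$.

For $x\in\mathcal X$, the numbers $p_i=a_i(x)^2=(1\pm\tanh2\tau)/d$ sum to one. Then $U=U^\dagger$ is a reflection sending $|\bot\rangle$ to $|\psi\rangle=\sum_i\sqrt{p_i}|w_i\rangle$. Since $\tanh2\tau\ge\tau$, distinct codewords satisfy
$$d\,\|p(x)-p(x')\|_2^2\ge\tau^2.\tag{6}$$

### B.2 Growth within an epoch

**Lemma 3 (Growth).** *Let $x\in\mathcal X$, $\|\kappa\|_\infty\le r$, and let $\omega$ be uniform. In (4), let the calls be controlled applications of $U(x+\kappa\xi,\omega)$. For every fixed unit vector $v_0$,*
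$$\mathbb E_{\omega,\xi}\|V_qO_q\cdots O_1V_0v_0\|^2\le\exp\big(C(1+r^2q+r^2q^2/d)\big).$$

*Proof.* Multiplying the $|w_i\rangle$ by independent uniform phases $e^{\mathrm i\alpha_i}$ preserves their law. We may therefore fix the $|w_i\rangle$ and average over $(\alpha,\xi)$. The mean square is then a squared norm in a space with auxiliary register
$$L^2(\alpha,\xi)=\bigotimes_i\big(\ell^2(\mathbb Z)\otimes\mathbb C^2\big),$$
written in the Fourier basis.

At site $i$, multiplication by $e^{\mathrm i\alpha_i}$ is the shift $T_i:|n_i\rangle\mapsto|n_i+1\rangle$. Multiplication by $\xi_i$ is the Pauli matrix $\mathsf X_i$. Put $\mathsf K_i=|1\rangle\langle1|$ and $\mathsf J_i=|1\rangle\langle0|-|0\rangle\langle1|$. The initial vector is constant in $(\alpha,\xi)$, so it has $n_i=\mathsf K_i=0$. We have $U=1-\Phi\Phi'$, where
$$\Phi=|\bot\rangle-\sum_i\sqrt{p_i}\,|w_i\rangle T_ie^{\kappa_i\mathsf X_i},\qquad\Phi'=\langle\bot|-\sum_i\sqrt{p_i}\,\langle w_i|T_i^{-1}e^{\kappa_i\mathsf X_i}.$$

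*A change of frame.* Let $\phi(n)$ be $n$ clipped to $[-1/r,1/r]$, and let $\nu(n)=r|\phi(n)|\le1$. Define
$$D=\prod_ie^{\kappa_i\phi(n_i)\mathsf J_i},\qquad E=\sum_i\big(\mathsf K_i+\nu(n_i)^2\big).$$
For $|\beta|\le4$, conjugation by $e^{\beta E}D^{-1}$ sends $T_ie^{\kappa_i\mathsf X_i}$ to $T_iR_i$. Dropping the site index, $R$ acts on the sector $n$ as
$$R=e^{\beta(\nu(n+1)^2-\nu(n)^2)}\,e^{\beta\mathsf K}\,e^{-\kappa\phi(n+1)\mathsf J}e^{\kappa\mathsf X}e^{\kappa\phi(n)\mathsf J}\,e^{-\beta\mathsf K}.$$
We claim that, in operator norm,
$$R-1=2\kappa e^{-\beta}|0\rangle\langle1|+O\big(r\nu(n)+r^2\big).\tag{7}$$

The scalar prefactor is $1+O(r\nu(n)+r^2)$. If $\phi(n+1)=\phi(n)+1$, the three middle factors are the conjugate of
$$e^{-\kappa\mathsf J}e^{\kappa\mathsf X}=1+2\kappa|0\rangle\langle1|+O(r^2)$$
by $e^{-\kappa\phi(n)\mathsf J}=1+O(\nu(n))$, which gives (7). Otherwise $\nu(n)\ge1-r\ge1/2$, and (7) only asserts that $R-1=O(r)$. This holds because $|\phi(n+1)-\phi(n)|\le1$ and $|\kappa\phi(n)|\le1$.

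The purpose of the frame is that the leading term of (7) annihilates $|0\rangle$. Define
$$\Delta(\kappa,\beta)=\sum_i\sqrt{p_i}\,|w_i\rangle T_i(R_i-1).$$
Orthonormality of the $|w_i\rangle$, the bound $p_i\le2/d$ and (7) give
$$\Delta^\dagger\Delta=\sum_ip_i(R_i-1)^\dagger(R_i-1)\preceq C(r^2E/d+r^4).\tag{8}$$
In particular $\|\Delta\|\le C$, since $E\preceq2d$.

*One call.* Let $\Phi_0$ be $\Phi$ at $\kappa=0$, so that $U_0=1-\Phi_0\Phi_0^\dagger$ is unitary. Our conjugation sends $\Phi$ to $\Phi_0-\Delta$. Because $\mathsf J^\dagger=-\mathsf J$, it sends $\Phi'$ to $(\Phi_0-\tilde\Delta)^\dagger$, where $\tilde\Delta=\Delta(\bar\kappa,-\beta)$ also obeys (8). Thus
$$B:=e^{\beta E}D^{-1}UDe^{-\beta E}-U_0=\Delta\Phi_0^\dagger+\Phi_0\tilde\Delta^\dagger-\Delta\tilde\Delta^\dagger.$$

Let $\Pi_k$ project onto $E\in[k,k+1)$. Each of $\Phi_0,\Delta,\tilde\Delta$ changes $E$ by at most 2, so $\Pi_jB\Pi_k=0$ for $|j-k|>4$. By (8), the remaining blocks have norm at most $C(r\sqrt{(k+1)/d}+r^2)$. Summing over the nine diagonals gives
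$$\|Bv\|\le Cr^2\|v\|+\frac{Cr}{\sqrt d}\|(E+1)^{1/2}v\|.$$
The same bound holds for controlled calls. The operator $D$ commutes with the $V_t$ and fixes the initial vector. Lemma 2, applied to the operators $D^{-1}O_tD$, shows that the final vector $\Psi$ satisfies
$$\|e^{3E}D^{-1}\Psi\|\le\exp\big(C(1+r^2q+r^2q^2/d)\big).$$

*Undoing the frame.* It remains to show that $\|De^{-3E}\|\le1$. Let $s\in\mathbb C$ have imaginary part $t$. Then $(e^{s\mathsf J})^\dagger e^{s\mathsf J}=\cosh2t+\mathrm i\mathsf J\sinh2t$. For a unit vector $u=(u_0,u_1)$,
$$\|e^{s\mathsf J}e^{-3\mathsf K}u\|^2\le\cosh2t\,\big[(1+\tanh^22t)|u_0|^2+2e^{-6}|u_1|^2\big]\le e^{6t^2}.$$
Take $s=\kappa_i\phi(n_i)$, so that $|t|\le\nu(n_i)$. The factor $e^{-3\nu(n_i)^2}$ then makes the operator at each site a contraction. ∎

### B.3 Identifying the codeword

**Proposition 2.** *For $L\ge C(d/\tau^2)^9$, an $S$-qubit algorithm that recovers $x$ from $U(x,\omega)$ with probability at least $2/3$, for all $x\in\mathcal X$ and all $\omega$, makes*
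$$T\ge c\min\Big\{\frac d{\tau^2},\ \frac{d^{3/2}}{\tau\sqrt{\min\{S,d\}}}\Big\}$$
*calls.*

*Proof.* Assume $T\le d/\tau^2$, and take $x=X$ and $\omega$ uniform and independent.

First regard the whole run as one epoch. Let $F_z(y)$ be the function $\omega\mapsto K_z(y,\omega)|0\rangle$, with the $L^2(\omega)$ norm. Then $\Pr[z\mid x]=\|F_z(x)\|^2$. Lemmas 1 and 3 give $1+\tau^2T+\tau^2T^2/d\ge cd$, and hence $T\ge cd/\tau$. This proves the claim when $S\ge c_1d$, for any fixed constant $c_1$. From now on let $S<c_1d$, with $c_1$ small.

*Refreshing the phases.* We modify the process so that, at the start of each epoch, $\omega$ is uniform conditionally on $(x,h)$. Suppose this holds for epoch $e$. By Holevo's bound, each outcome reveals at most $S\log2$ nats about $\omega$, given $x$ and the earlier outcomes. So $I(\omega;Z_e\mid x,h)\le(T+1)S$.

Marton's inequality [20] states that a law with relative entropy $H$ from a product law on $k$ coordinates can be coupled to that product law with expected Hamming distance at most $\sqrt{kH/2}$. After the epoch, use this coupling, conditionally on $(x,h,Z_e)$, to replace $\omega$ by a uniform $\omega'$. By Jensen's inequality and $S\le d$, the expected fraction of changed phases is at most $\sqrt{T/L}$.

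Changing a fraction $\varphi$ of the phases moves $|\psi\rangle$ by at most $\sqrt{8\varphi}$. Hence
$$\mathbb E\|U(x,\omega)-U(x,\omega')\|\le C(T/L)^{1/4}.$$
In the modified process, every call is therefore within $CT(T/L)^{1/4}$ of the initial unitary, in expected operator norm.

Consider the hybrids that follow the modified process for $t$ calls and use the initial unitary afterwards. Consecutive hybrids differ in one call. The original and modified laws of $(X,Z)$ thus differ in total variation by at most $CT^2(T/L)^{1/4}\le1/6$. The modified process succeeds with probability at least $1/2$.

*Counting epochs.* In the modified process, let $F_{h,z}(y)$ be the function $\omega\mapsto2^{-S/2}K_{h,z}(y,\omega)$, with the mean-square Hilbert–Schmidt norm. The incoming memory may depend arbitrarily on $(x,h,\omega)$. Nevertheless, (5) and the conditional uniformity of $\omega$ give
$$\Pr[Z_e=z\mid x,h]\le2^S\|F_{h,z}(x)\|^2.$$
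Lemma 3, averaged over a basis of vectors $v_0$, bounds the left side of (2). For
$$q=\big\lceil\min\{S/\tau^2,\ \sqrt{Sd}/\tau\}\big\rceil,$$
both hypotheses of Lemma 1 hold with $A=CS$. So $m\ge cd/S$, which is at least 2 when $c_1$ is small. Finally, $T\ge(m-1)q\ge mq/2$ gives the claim. ∎

### B.4 The circuit

Let $\chi_j(i)=(-1)^{i\cdot j}$ be the Walsh characters, with $j$ read modulo $d$. Let $\mathsf Z^{(j)}$ be the Pauli string on the index $i$ with eigenvalues $\chi_j(i)$. Add a readout qubit in $|0\rangle$, take $P_j=\mathsf Y\otimes\mathsf Z^{(j)}$ for $1\le j\le N$, and measure $\mathsf X$ on the readout. Similar encodings of means appear in [3, 6, 8]. The gradient observables at zero are $\mathsf Z\otimes\mathsf Z^{(j)}$, and
$$\partial_jf(0)=\sum_ip_i\chi_j(i).$$

Let $d$ be the largest power of two with $d\le N$ and $\tau:=3\varepsilon\sqrt d\le1/800$. Take the smallest $L$ allowed by Proposition 2. The width is then $O(\log(N/\varepsilon))$.

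Each character occurs at least $N/(2d)$ times. By Parseval's identity and (6), the gradients of distinct codewords have squared distance at least $N\tau^2/(2d)>4N\varepsilon^2$. An accurate estimate therefore identifies $x$, and Proposition 2 gives
$$T\ge c\min\Big\{\frac1{\varepsilon^2},\ \frac d{\varepsilon\sqrt{\min\{S,d\}}}\Big\}.$$
If $d>N/2$, this is the theorem. Otherwise $d\ge c/\varepsilon^2$, and both terms are $\Omega(1/\varepsilon^2)$. ∎

The statement about distributions in Section 3 is Proposition 2 with $\tau=2d\delta$, after rounding $d$ down to a power of two.

## Appendix C: Proof of Theorem 2

*Lower bound.* Let $d$ be the largest power of two not exceeding $N$, and put $\tau=100\sqrt\eta$. Use the preparations of Appendix B. Add a readout qubit in $|0\rangle$, a mode register containing $|0\rangle,\dots,|N\rangle$ and starting in $|0\rangle$, and a branch qubit rotated to $\sqrt{19/20}\,|0\rangle+\sqrt{1/20}\,|1\rangle$.

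On branch 0, $P_j$ exchanges modes $0$ and $j$, and the observable is minus the projector onto mode $0$. On branch 1, $P_j=\mathsf Y\otimes\mathsf Z^{(j)}$ for $j<d$ and $P_j=1$ otherwise, and the observable is $\mathsf X$ on the readout. Mode $j$ is empty before gate $j$. With $\chi(i)=(\chi_1(i),\dots,\chi_{d-1}(i),0,\dots,0)$, we therefore have
$$f(\theta)=-\frac{19}{20}\,\Gamma(\theta)+\frac1{20}\sum_ip_i\sin(\theta\cdot\chi(i)),\qquad\Gamma(\theta)=\prod_j\cos^2\frac{\theta_j}2 .$$

Put $t_j=\tan(\theta_j/2)$. Then $-\nabla\Gamma=\Gamma t$ and
$$-\nabla^2\Gamma=\Gamma\,\big[\tfrac12\operatorname{diag}(1+t_j^2)-tt^\top\big].$$
On $\mathcal B$, this matrix has spectrum in $[0.47,0.51]$. The second term of $f$ has Hessian of norm at most $1/10$, because $\sum_ip_i\chi(i)\chi(i)^\top\preceq2I$. So $f$ is well-conditioned.

Let $g=\sum_ip_i\chi(i)$ and $\theta_x=-2g/19\in\mathcal B$. Fourier inversion gives $\|g\|_2=\tanh2\tau$ and $g\cdot\chi(i)=dp_i-1=\pm\tanh2\tau$. At $\theta_x$, the first term of $f$ has gradient $-g/20+O(\tau^3)$ in Euclidean norm. Every $\cos(\theta_x\cdot\chi(i))$ is $1+O(\tau^2)$, so by Parseval's identity the second term has gradient $g/20+O(\tau^2)$.

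Strong convexity now places the minimiser within $C\tau^2$ of $\theta_x$, and every $\eta$-minimiser within $\sqrt{8\eta}+C\tau^2<\tau/19$ of $\theta_x$. By (6), the points $\theta_x$ are at least $2\tau/19$ apart. Training therefore identifies $x$, and Proposition 2 gives the bound.

*Upper bound.* Given an estimate $\hat g=\nabla f(\theta)+e$, choose the feasible step $s$ that minimises $\hat g\cdot s+\|s\|^2$. Smoothness gives
$$f(\theta+s)\le f(\theta)+\hat g\cdot s+\|s\|^2+\|e\|^2/2.$$
Compare $s$ with the feasible step $(\theta^*-\theta)/12$, where $\theta^*$ is the minimiser. Strong convexity then gives
$$f(\theta+s)-f(\theta^*)\le\tfrac{11}{12}\big(f(\theta)-f(\theta^*)\big)+\|e\|^2.$$
It suffices to take $O(\log(1/\eta))$ steps, using Proposition 1 with $\varepsilon=\sqrt{\eta/(24N)}$ and taking medians to reduce the failure probability. ∎

## Appendix D: Proof of Theorem 3

Assume $T\le N/\varepsilon$. Let $d\in\{N-1,N\}$ be even, leaving any last parameter idle. Put $\tau=3\varepsilon$ and $t=\sqrt{1-\tau^2}$.

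*The circuit.* Take a qubit, prepared in $|+\rangle$ by $W_0$, and a mode register containing $|0\rangle,\dots,|d\rangle$. For $x\in\mathcal X$, let $P_j=\mathsf Z\otimes R_j$. Here $R_j$ acts on modes $(0,j)$ as $\begin{pmatrix}x_j&t\\t&-x_j\end{pmatrix}$ and as the identity elsewhere. Measure $\mathsf Y$ on the qubit. Then $\partial_jf(0)=x_j$. Distinct gradients have squared distance at least $d\tau^2>4N\varepsilon^2$, so an accurate estimate identifies $x$.

Consider the sector $\mathsf Z=1$; the other sector replaces $\theta$ by $-\theta$. Write $c_j=\cos(\theta_j/2)$ and $s_j=\sin(\theta_j/2)$. The phases that a mode $j\ge1$ acquires before and after its own gate form diagonal unitaries independent of $x$. Remove them.

Label the central mode $0$ as an input and $d+1$ as an output. Put $u_j=-\mathrm its_j$ for $1\le j\le d$, and $u_0=u_{d+1}=1$. The remaining matrix is the identity on unused modes, and its other nonzero entries are
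$$B_{jj}=c_j+\mathrm is_jx_j\quad(1\le j\le d),\qquad B_{kj}=u_ku_j\prod_{j<l<k}(c_l-\mathrm is_lx_l)\quad(0\le j<k\le d+1).$$
Let $\ell_{jk}=\sum_{j<l<k}|u_l|^2$. Since $|c_l-\mathrm is_lx_l|^2=1-|u_l|^2$, the product has modulus at most $e^{-\ell_{jk}/2}$.

Comparison with an integral gives $\sum_{k>j}|u_k|^2e^{-\ell_{jk}/4}\le4e^{1/4}<6$, and likewise for the sum over $j<k$. The Schur test with weights $|u_j|$ yields
$$\Big\|\big(|u_k||u_j|e^{-\ell_{jk}/4}\big)_{j<k}\Big\|\le6.\tag{9}$$

*Truncation.* Put $\ell=4\log(600N/\varepsilon)$ and $\gamma=6e^{-\ell/4}\le1/(100T)$. Delete the entries with $\ell_{jk}>\ell$ and divide by $1+\gamma$. By (9), the result $\tilde B(x)$ is a contraction within $2\gamma$ of $B$.

Replace every call by its truncated version, treating lost norm as an abort that ends the run. The final vector moves by at most $2\gamma T\le1/50$, so the success probability stays above $1/2$. With $t$ held fixed, $\tilde B(y)$ is polynomial in $y\in\mathbb C^d$. For inverse calls use the polynomial $\tilde B(\bar y)^\dagger$, to which the estimates below apply equally.

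*Growth.* Use the auxiliary register $L^2(\xi)$, with $E=\sum_i\mathsf K_i$. Fix a surviving pair $j<k$ and expand
$$\prod_{j<l<k}\big(c_l-\mathrm is_l(x_l+\kappa_l\xi_l)\big)=\sum_Jg_J\prod_{l\in J}\xi_l .$$
For $|J|=p$ we have $|g_J|\le r^pe^{-(\ell_{jk}-p)/2}\prod_{l\in J}|s_l|$. Hence
$$G_p:=\Big(\sum_{|J|=p}|g_J|^2\Big)^{1/2}\le e^{-\ell_{jk}/2}\,\frac{(Cr\sqrt\ell)^p}{\sqrt{p!}}.$$

Conjugation by $e^{\beta E}$ turns $\xi_l$ into $e^\beta\sigma_l^++e^{-\beta}\sigma_l^-$, where $\sigma^+=|1\rangle\langle0|$ and $\sigma^-=|0\rangle\langle1|$. Consider the degree-$p$ terms with exactly $a$ raising operators,
$$\sum g_{I\cup I'}\,\sigma_I^+\sigma_{I'}^-,\qquad I\cap I'=\emptyset,\quad|I|=a,\quad|I'|=p-a.$$
This operator shifts $E$ by a fixed amount. Use Cauchy–Schwarz and the identity $\sum_{|I|=a}\sigma_I^+\sigma_I^-=\binom Ea$. On the eigenspace $E=e_0$, the norm is at most
$$\binom pa^{1/2}G_p\,\frac{(e_0+p)^{p/2}}{\sqrt{a!\,(p-a)!}}=\binom paG_p\,\frac{(e_0+p)^{p/2}}{\sqrt{p!}}.$$

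Sum over $a$ and over $p\ge1$, and put $\varrho=Cr\sqrt\ell$. The nonconstant part of the conjugated product maps $v$ to a vector of norm at most
$$e^{-\ell_{jk}/2}\sum_{p\ge1}\frac{\varrho^p}{p!}\|(E+p)^{p/2}v\|\le e^{-\ell_{jk}/2}\,C\varrho\,e^{C\varrho^2q}\,\|(E+1)^{1/2}e^{E/2q}v\|.$$
The last step uses $(E+p)^p\le p!\,q^{p-1}e^p(E+1)e^{E/q}$ and $\sum_{p\ge0}s^p/\sqrt{p!}\le\sqrt2\,e^{s^2}$.

The conjugated diagonal entries change by at most $Cr$. Combining the entries with (9) verifies the hypothesis of Lemma 2, with $a=0$, $b=C\varrho e^{C\varrho^2q}$, and $O_t^0$ the truncated call at $x$. The bound is uniform in $\theta$, so it also holds for superposed calls, which are direct sums. Since $1+se^s\le e^{2s}$ for $s\ge0$, we obtain
$$\mathbb E_\xi\|V_qO_q\cdots O_1V_0v_0\|^2\le\exp\big(C(1+\tau^2\ell q^2)\big).$$

*Counting epochs.* Assign the constant function $F=1$ to the outcome "abort", which is repeated in all later epochs. This adds one to the left side of (2).

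With a single epoch and $F_z=K_z|0\rangle$, Lemma 1 gives $T\ge c\sqrt d/(\tau\sqrt\ell)$. This settles the case $S\ge c_1d$.

Otherwise take $F_{h,z}=2^{-S/2}K_{h,z}$ and $q=\lceil\sqrt S/(\tau\sqrt\ell)\rceil$. The device holds the mode register, so $S\ge\log_2d$ and $\tau^2\ell\le CS$. By (5), Lemma 1 applies with $A=CS$. As before, $m\ge cd/S\ge2$, and
$$T\ge\frac{mq}2\ge\frac{cd}{\tau\sqrt{S\ell}}.\qquad∎$$

## Appendix E: Proof of Proposition 1

Fix a block of $V$ coordinates and a power of two $M\in[2\pi/\varepsilon,4\pi/\varepsilon]$. Prepare a uniform superposition of directions $v$ supported on the block, with entries in $\{(a-(M-1)/2)/M:0\le a<M\}$. Put $s=1/\sqrt{8V}$ and expand $f(\theta+tsv)=\sum_kt^kf_k(v)$.

By repeated parameter shifts, every partial derivative of $f$ is bounded by one. All mixed moments of $v$ are nonnegative, so
$$\mathbb E_vf_k^2\le\frac{s^{2k}}{k!^2}\,\mathbb E\Big(\sum_jv_j\Big)^{2k}\le\frac{(2Vs^2)^k}{k!}\le4^{-k}.$$

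Bernstein's inequality gives $|P'(0)|\le m\max_{[-1,1]}|P|$ for polynomials of degree at most $m$. By duality and Carathéodory's theorem, there are $O(m)$ nodes $t_l\in[-1,1]$ and weights with $\sum_l|w_l|\le m$ such that $P'(0)=\sum_lw_lP(t_l)$ for all such $P$. Therefore
$$H(v)=s^{-1}\sum_lw_lf(\theta+t_lsv)$$
differs from $v\cdot\nabla f$ by at most $m2^{-m}/s$ in $L^2(v)$. For a suitable $m=O(\log(N/\varepsilon))$, this is below $1/(100M)$.

In either model, a linear combination of unitaries block-encodes the diagonal operator $H$, with normalisation at most $m/s$. It uses two calls and $n+O(\log m)$ work qubits. Given a block-encoding with normalisation $\alpha$, Hamiltonian simulation [22] block-encodes $e^{\mathrm iMH}$ to error $1/100$ with $O(\alpha M+1)$ uses and two further qubits.

Applied to the superposition, this approximates the product state with phases $e^{\mathrm iMv\cdot\nabla f}$ to within $1/50$. On the ideal state, inverse Fourier transforms return each derivative to within $2\pi/M$ with probability at least $8/\pi^2$ [11]. On the actual state this probability exceeds $3/4$. Medians over $O(\log N)$ repetitions make all estimates accurate simultaneously.

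The total cost is $O\big(\lceil N/V\rceil\sqrt V\,\varepsilon^{-1}\log^2(N/\varepsilon)\big)$ calls on $n+V\log_2M+O(\log m)$ qubits. The assumption on $S$ permits $V\ge cS_*/\log(N/\varepsilon)$. ∎
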